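# Decode-and-Forward by linear filtering: coherent gain from a relay that decodes only a sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lattice Decode-and-Forward (DF) schemes of Song and Devroye, the relay maps what it has decoded to a second codebook at random. This step destroys linearity, and their two-way relay, which decodes a sum of codewords, beamforms with neither terminal. We ask whether re-encoding can be replaced by an operation that is linear over the reals. We show that an orthogonal recursion applied to the codewords of one point-to-point code achieves the DF rate of the Gaussian relay channel. The recursion commutes with addition. On the full-duplex Gaussian two-way relay channel with reciprocal direct links, it lets a relay that decodes only the sum provide coherent gain to both terminals, which answers a question left open by Song and Devroye. We also prove a converse for non-adaptive encoders and independent noises. On the symmetric channel, it shows that our scheme attains the optimal high-SNR sum rate among all codes whose relay decodes a function that, together with either message, determines the other. If in addition the relay is received with at least twice the power of the direct link, and the Song–Devroye rate is limited by decoding at the terminals, our scheme is within 0.1 bit per user of the sum capacity at every SNR.

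**Index Terms:** lattice codes, two-way relay channel, decode and forward, compute and forward, coherent gain

## I. Introduction

A Gaussian relay can exploit addition in the channel in two ways. If it knows a source's message, the two nodes can send the same signal, and their amplitudes add at the destination. If two sources use lattice codes, the relay can decode the sum of their codewords and avoid the multiple-access sum-rate constraint. The first benefit appears to require knowing a message, while the second comes from not having to learn one. This paper shows that a relay can have both, and determines how large the combined benefit is on the symmetric two-way channel.

### A. Goal and motivation

Song and Devroye [1] achieve the DF rate with two lattice codebooks, labelled independently at random. The destination decodes a list from each and intersects the lists. The independent labelling makes the intersection small, and it is the one ingredient of the codebooks that has no algebraic structure.

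This matters when there are two sources. To beamform with both, the relay should send $f(\mathbf u_1)+f(\mathbf u_2)$, where $f$ is the re-encoding map, but it knows only $\mathbf u_1+\mathbf u_2$. A random $f$ is useless here. A map that is linear modulo a lattice does not suffice either, because signals combine over the reals. Accordingly, the two-way scheme of [1] has no coherent gain, and [1, Sec. IV-B] leaves open whether one is possible.

We therefore ask two questions. *Can the re-encoding in DF be made linear over the reals without losing rate? If so, what is the best rate available to a two-way relay that need only decode a sum?*

The obvious linear choice, repeating the last codeword, wastes rate because the destination then sees a channel with a non-flat frequency response. Our remedy is to filter the codeword stream so that the direct and relayed paths *together* form an all-pass filter. The destination undoes this filter without colouring the noise.

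### B. Related work

**Relay channels.** The DF rate is due to Cover and El Gamal [2], and its multi-relay form to Xie and Kumar [3]. Lattice versions appear in [1], [4]. The closest precedent for our one-way scheme is the work of Khina, Kochman, Erez and Wornell [5], who reach DF rates with standard codes by linear processing and successive decoding over several subchannels. The idea of combining standard codes with orthogonal transformations for DF is theirs. What we need in addition is that the relay decode a single word per block, since that word will become a sum. Linear relaying without decoding is studied in [6]. Our recursion is a classical normalized all-pass section [7].

**Lattice codes in two-way channels.** Without direct links, decoding the sum is optimal at high SNR [8], [9]. The general framework is Compute-and-Forward [10], and recovery of the real sum, as opposed to the modulo sum, appears in [8], [11]. With direct links, the schemes of [1], [12], [13] and noisy network coding [14] use a relay input independent of the terminals' inputs, so they have no coherent gain. The coherent schemes we know of require the cooperating node to decode individual messages, or parts of them [15], [16]. This spends multiple-access sum rate (Remark 2).

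**Converses.** Predicting an input from the relay's past is the idea behind the converse for the degraded Gaussian relay channel in [2]. We combine it with an estimate of how much of the relay's power each terminal already knows.

### C. Contributions and outline

- **Preliminaries and the reflection filter:** Section II collects lattice facts and introduces the recursion.
- **Decode-and-Forward, single source:** Section III achieves the DF rates of the one-relay and multi-relay models of [1] with one code and no lists (Theorems 4 and 5). These rates are known; the real-linear scheme is what we use later.
- **Decode-and-Forward, two sources:** Section IV gives a new region for the reciprocal two-way channel, with arbitrary powers and noise variances (Theorem 6). It contains the region of [1] for these channels and adds a coherent term for each terminal.
- **Converse:** Section V gives an outer bound for non-adaptive encoders and independent noises (Theorem 8). For symmetric channels, we determine the high-SNR sum capacity of codes whose relay computes a function in the sense of Section IV-A (Theorem 9). Under two further conditions, we determine the sum capacity over all non-adaptive codes to within 0.1 bit per user (Corollary 10).

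## II. Preliminaries, Notation, and the Reflection Filter

Logarithms are base 2, $C(x)=\frac12\log(1+x)$, and $\bar\alpha=1-\alpha$. Blocks have length $n$. Power constraints apply to the expected energy, averaged over the whole transmission.

### A. Nested lattice chains

**Lemma 1.** *Good chains [17, Theorem 2].* For any finite set of positive numbers $q$ there are sequences of lattices $\Lambda[q]\subset\mathbb R^n$, each Rogers-good and Poltyrev-good with second moment tending to $q$, such that $\Lambda[q]\subseteq\Lambda[q']$ whenever $q\ge q'$.

Let $\mathcal V[q]$ be the Voronoi region of $\Lambda[q]$, with ties broken to make it a fundamental domain, and let $V[q]$ be its volume. We use three standard consequences.

- **(L1)** $V[q]=(2\pi eq)^{n/2}2^{o(n)}$, and $\mathcal V[q]$ lies in the centred ball of squared radius $n(q+o(1))$.
- **(L2)** If $\nu<q$, a $\mathcal N(\mathbf 0,\nu\mathbf I)$ vector falls outside $\mathcal V[q]$ with exponentially small probability.
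- **(L3)** If $q\ge q'$, every set $\mathbf y-\mathcal V[q]$ contains exactly $V[q]/V[q']$ points of each coset of $\Lambda[q']$.

The points in (L3) form the output of the lattice list decoder of [1]. We also use the Crypto lemma [18]: if $\mathbf d$ is uniform on $\mathcal V[q]$ and independent of $\mathbf t$, then $(\mathbf t+\mathbf d)\bmod\Lambda[q]$ is uniform on $\mathcal V[q]$ and independent of $\mathbf t$.

Call $\sum_k a_k\mathbf D_k$ a *mixed vector of variance* $\sum_k a_k^2q_k$ if the coefficients are fixed, the sum is finite, and the $\mathbf D_k$ are independent, each either $\mathcal N(\mathbf 0,q_k\mathbf I)$ or uniform on $\mathcal V[q_k]$.

**Lemma 2.** *Mixed noise (cf. [18], [1, Lemma 5]).* If $\mathbf Z$ is mixed with variance $\nu<q$, then $\Pr\{\mathbf Z\notin\mathcal V[q]\}\to0$ and $\Pr\{\|\mathbf Z\|^2>nq\}\to0$.

*Proof.* By (L1), the uniform density on $\mathcal V[q_k]$ is at most $2^{o(n)}$ times the $\mathcal N(\mathbf 0,q_k\mathbf I)$ density. So the law of $\mathbf Z$ is at most $2^{o(n)}$ times $\mathcal N(\mathbf 0,\nu\mathbf I)$, under which both events are exponentially unlikely. ∎

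Suppose $\mathbf Y=\mathbf U+\mathbf Z$, where $\mathbf U,\mathbf Z$ are independent mixed vectors of variances $p$ and at most $\nu$. The *linear estimate* $\hat{\mathbf U}=p\mathbf Y/(p+\nu)$ then has a mixed error $\hat{\mathbf U}-\mathbf U$ of variance at most

$$p\nu/(p+\nu).\tag{1}$$

Our schemes have a fixed number of decoding steps, so we may analyse each step assuming that the earlier ones were correct. Every transmitted block has energy $O(n)$ even after an error, so errors add only $o(1)$ to the average powers. Since the rate conditions are strict, we absorb this by designing for slightly smaller powers.

In the lattice scheme, we also count as an error any block whose energy per symbol exceeds its design value by a small fixed margin. By Lemma 2 this has vanishing probability. Some fixed choice of dithers and labels then gives vanishing error and meets the power constraints.

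### B. The reflection filter

Fix $\theta\in[0,\pi/2)$. Given vectors $\mathbf u(1),\dots,\mathbf u(B)$, set $\mathbf s(1)=\mathbf 0$ and

$$\begin{pmatrix}\mathbf e(b)\\ \mathbf s(b+1)\end{pmatrix}=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}\begin{pmatrix}\mathbf u(b)\\ \mathbf s(b)\end{pmatrix},\quad 1\le b\le B,\qquad \mathbf e(B+1)=\mathbf s(B+1).\tag{2}$$

We call $\mathbf s$ the *state*, and write $\mathbf e=F\mathbf u$, where the $(B+1)\times B$ matrix $F$ acts on the block index.

**Lemma 3.** *Properties of the filter.*

(a) $F^TF=I$. Hence, if $\mathbf Y=gF\mathbf u+\mathbf Z$ with $\mathbf Z$ white Gaussian, then $F^T\mathbf Y=g\mathbf u+\mathbf Z'$ with $\mathbf Z'$ white Gaussian of the same variance.

(b) The state $\mathbf s(b)$ depends only on $\mathbf u(1),\dots,\mathbf u(b-1)$. Each $\mathbf s(b)$ and each $\mathbf e(b)$ is a linear combination of the inputs whose squared coefficients sum to at most 1.

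*Proof.* The matrix in (2) is orthogonal, so $\|\mathbf e(b)\|^2+\|\mathbf s(b+1)\|^2=\|\mathbf u(b)\|^2+\|\mathbf s(b)\|^2$. Summing over $b$ shows that $F$ is an isometry. Part (b) follows by induction, because $\mathbf u(b)$ does not occur in $\mathbf s(b)$. ∎

## III. Single source Decode and Forward

Call a sequence of codes *$\rho$-good* if:

- its codewords have mean zero, average energy at most $n$, and maximal energy $O(n)$;
- its decoder has vanishing error probability on the AWGN channel at every SNR of at least $\rho$.

Such sequences exist at all rates below $C(\rho)$.

### A. One relay

The channel is $Y_R=X_S+Z_R$, $Y_D=X_S+X_R+Z_D$, with powers $P,P_R$ and noise variances $N_R,N_D$.

**Theorem 4.** *One code achieves the DF rate.* Let $\alpha\in(0,1]$ and

$$\rho<\min\left\{\frac{\alpha P}{N_R},\ \frac{P+P_R+2\sqrt{\bar\alpha PP_R}}{N_D}\right\}.$$

For any fixed $B$, any $\rho$-good code can deliver $B$ codewords in $B+1$ blocks with vanishing error, using only its own encoder and decoder and linear operations.

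*Proof.* Put $g^2=\alpha P+(\sqrt{\bar\alpha P}+\sqrt{P_R})^2$, which is the second numerator above, and $\cos\theta=\sqrt{\alpha P}/g$.

**Encoding:** Apply (2) to the $B$ codewords. In block $b\le B$, send

$$\mathbf X_S(b)=\sqrt{\alpha P}\,\mathbf u(b)+\sqrt{\bar\alpha P}\,\mathbf s(b),\qquad \mathbf X_R(b)=\sqrt{P_R}\,\mathbf s(b).$$

In block $B+1$, the two nodes send $\lambda\sqrt P\,\mathbf s(B+1)$ and $\lambda\sqrt{P_R}\,\mathbf s(B+1)$, where $\lambda=g/(\sqrt P+\sqrt{P_R})\le1$. The codewords are independent and centred, so Lemma 3(b) gives the power constraints.

**Decoding:** The relay knows $\mathbf s(b)$ from its earlier decisions. It subtracts the state term and decodes $\mathbf u(b)$ at SNR $\alpha P/N_R$. In every block $\mathbf X_S(b)+\mathbf X_R(b)=g\,\mathbf e(b)$. The destination therefore applies $F^T$ and decodes each codeword at SNR $g^2/N_D$. ∎

### B. Several relays

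In the multi-relay model of [1], node 1 is the source, nodes $2,\dots,K$ are relays, and node $K+1$ is the destination. Node $j$ has power $P_j$, and node $k$ receives $\sum_{j\ne k}X_j+Z_k$ with noise variance $N_k$. Choose $P_{j\ell}\ge0$ for $j\le\ell\le K$, with $P_{11}>0$ and $\sum_\ell P_{j\ell}\le P_j$. Put

$$a_\ell=\sum_{j\le\ell}\sqrt{P_{j\ell}},\qquad g_\ell^2=a_1^2+\dots+a_\ell^2.$$

**Theorem 5.** *One code achieves the multi-relay DF rate.* If $\rho<\min_{\ell\le K}g_\ell^2/N_{\ell+1}$, any $\rho$-good code can deliver $B^{K-1}$ codewords in $(B+1)^{K-1}$ blocks with vanishing error, using only its own encoder and decoder and linear operations.

The proof nests the scheme of Theorem 4 and is given in Appendix A.

## IV. Multi-source Decode and Forward: filtering the sum

### A. The two-way relay channel with direct links

We consider the full-duplex channel

$$Y_1=X_R+hX_2+Z_1,\qquad Y_2=X_R+hX_1+Z_2,\qquad Y_R=X_1+X_2+Z_R,\tag{3}$$

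with $h>0$, powers $P_1,P_2,P_R$, and independent white Gaussian noises of variances $N_1,N_2,N_R$.

This is the model of [1] with equal direct gains, which is what reciprocity gives. Indeed, let the terminal–relay gains be $a_1,a_2$ and the direct gain be $a_0$, each the same in both directions. Rescaling inputs and outputs yields (3) with $h=|a_0/(a_1a_2)|$.

Codes are defined as in [1]. Terminal $j$ sends a function of its message $w_j$ alone, so the encoders are non-adaptive. The relay sends a function of its past outputs. Each terminal decodes the other's message using its own message and its received signal.

A sequence of codes is *computing* if the relay can also recover, with vanishing error probability, some function $T(w_1,w_2)$ that is one-to-one in each argument when the other is fixed. Examples are a modulo sum, a real sum of codewords, and the pair of messages. Nothing else is assumed about the codebooks or about what the relay transmits.

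### B. An achievable region with coherent gain

**Theorem 6.** *Coherent gain from decoding the sum.* Let $\alpha\in(0,1]$ and $\kappa\ge0$ with $\kappa^2(P_1+P_2)\le P_R$. Computing codes achieve every pair of positive rates satisfying

$$R_1<\min\left\{\frac12\log\left(\frac{P_1}{P_1+P_2}+\frac{\alpha P_1}{N_R}\right),\ C\left(\frac{h^2P_1+P_R+2h\kappa\sqrt{\bar\alpha}\,P_1-\kappa^2P_2}{N_2}\right)\right\}\tag{4}$$

and the same inequality with the indices 1 and 2 exchanged.

*Proof.* The relay splits its power between a filtered sum, which is coherent with both terminals, and a randomly labelled codeword as in [1]. Put

$$P_V=P_R-\kappa^2(P_1+P_2),\qquad g^2=h^2\alpha+(h\sqrt{\bar\alpha}+\kappa)^2,\qquad\cos\theta=h\sqrt\alpha/g.$$

By continuity we may assume $P_V>0$. The last numerator in (4) equals $g^2P_1+P_V$.

**Codebook construction:** Let $q_j=P_j2^{-2R_j}$ and

$$\nu_1=\frac{P_1N_2}{g^2P_1+N_2},\qquad \nu_1'=\frac{P_V(g^2P_1+N_2)}{P_V+g^2P_1+N_2}.$$

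The second condition in (4) says that $\nu_1\nu_1'<q_1P_V$. Also $\nu_1'<P_V$. We can therefore choose $r_1,r_1'$ with

$$r_1>\max\{\nu_1,q_1\},\qquad r_1'>\nu_1',\qquad r_1r_1'<q_1P_V.\tag{5}$$

In particular $r_1'<P_V$. Choose $r_2,r_2'$ in the same way, and put $q=\min_jq_j$ and $r'=\min_jr_j'$. Take one chain from Lemma 1 for the numbers $P_j,q_j,r_j,r_j',P_V$.

In each block, terminal $j$ identifies its message with a point $\mathbf t_j\in\Lambda[q_j]\cap\mathcal V[P_j]$, which gives rate $R_j+o(1)$. It forms

$$\mathbf u_j=(\mathbf t_j+\mathbf d_j)\bmod\Lambda[P_j].$$

The real sum $\mathbf T=\mathbf u_1+\mathbf u_2$ lies in the coset $\Lambda[q]+\mathbf d_1+\mathbf d_2$. To each point $\mathbf T$ of this coset assign an independent uniform label $\pi(\mathbf T)\in\Lambda[r']\cap\mathcal V[P_V]$, and put

$$\mathbf v(\mathbf T)=(\pi(\mathbf T)+\mathbf d_R)\bmod\Lambda[P_V].$$

The dithers $\mathbf d_1,\mathbf d_2,\mathbf d_R$ are uniform on the corresponding Voronoi regions. Dithers and labels are drawn afresh for every block and are known to all nodes. By the Crypto lemma, all the words $\mathbf u_j$ and $\mathbf v$ that are used are independent and uniform on their regions.

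**Encoding:** Use $M+1$ frames of $B+1$ blocks, the last frame carrying dummy messages. In each frame, terminal $j$ applies (2) to its $B$ words, obtaining $\mathbf s_j$ and $\mathbf e_j$. The relay applies (2) to the decoded sums. By linearity, its state is $\mathbf s_1+\mathbf s_2$. For $b\le B$, send

$$\mathbf X_j(b)=\sqrt\alpha\,\mathbf u_j(b)+\sqrt{\bar\alpha}\,\mathbf s_j(b),\qquad \mathbf X_R(b)=\kappa\big(\mathbf s_1(b)+\mathbf s_2(b)\big)+\mathbf v(b).$$

Here $\mathbf v(b)$ is the labelled codeword for the sum in block $b$ of the *previous frame*, and is zero in the first frame.

In block $B+1$, terminal $j$ sends $\lambda\mathbf s_j(B+1)$ and the relay sends $\lambda\kappa(\mathbf s_1(B+1)+\mathbf s_2(B+1))$, where $\lambda=g/(h+\kappa)\le1$. By Lemma 3(b), all transmitted blocks are mixed vectors with variances within the power limits.

**Decoding at the relay:** The relay subtracts $\sqrt{\bar\alpha}(\mathbf s_1(b)+\mathbf s_2(b))$ and is left with $\sqrt\alpha\,\mathbf T(b)+\mathbf Z_R(b)$. By (1), its linear estimate of $\mathbf T(b)$ has a mixed error of variance

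$$\nu_R=\frac{(P_1+P_2)N_R}{\alpha(P_1+P_2)+N_R}.$$

The first condition in (4), for both users, says that $q>\nu_R$. By Lemma 2, the nearest point of $\Lambda[q]+\mathbf d_1+\mathbf d_2$ is $\mathbf T(b)$ with probability tending to one. A decision outside $\mathcal V[P_1]+\mathcal V[P_2]$ is replaced by a default, which keeps all energies $O(n)$. Either message together with the sums determines the other, so the code is computing.

**Decoding at terminal 2:** After removing its own state from the relay's signal, terminal 2 has

$$g\,\mathbf e_1(b)+\mathbf v(b)+\mathbf Z_2(b),\qquad 1\le b\le B+1,\tag{6}$$

with $\mathbf v(B+1)=\mathbf 0$. It decodes frame $m$ at the end of frame $m+1$, as follows.

1. Having decoded frame $m-1$, it knows the words $\mathbf v(b)$ sent in frame $m$. It subtracts them and applies $F^T$, obtaining $g\mathbf u_1(b)+\mathbf Z'(b)$. The linear estimate $\hat{\mathbf u}_1(b)$ has error variance $\nu_1$. The terminal lists the codewords $\mathbf u$ with $\hat{\mathbf u}_1(b)-\mathbf u\in\mathcal V[r_1]$. By (L3) there are at most $V[r_1]/V[q_1]$ of them.

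2. In block $b$ of frame $m+1$, it treats $g\mathbf e_1(b)+\mathbf Z_2(b)$ in (6) as noise. This noise is mixed, independent of $\mathbf v(b)$, and of variance at most $g^2P_1+N_2$. The linear estimate $\hat{\mathbf v}(b)$ thus has error variance at most $\nu_1'$.

3. It keeps a listed word $\mathbf u$ if $\hat{\mathbf v}(b)-\mathbf v(\mathbf u+\mathbf u_2(b))\in\mathcal V[r_1']$, where $\mathbf u_2(b)$ is its own word from frame $m$.

By (5) and Lemma 2, the true word passes both tests with probability tending to one. A false word gives a different sum, whose label is independent of the list and of $\hat{\mathbf v}(b)$. By (L3), it passes step 3 with probability at most $V[r_1']/V[P_V]$. The expected number of false survivors is therefore at most

$$\frac{V[r_1]\,V[r_1']}{V[q_1]\,V[P_V]}=\left(\frac{r_1r_1'}{q_1P_V}\right)^{n/2}2^{o(n)}\to0.$$

Terminal 1 decodes in the same way. The same filter serves both terminals because $g$ and $\theta$ depend only on $h,\alpha,\kappa$. The rates are reduced by the factor $\frac{B}{B+1}\cdot\frac{M}{M+1}$, which can be made arbitrarily close to one. ∎

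*Remark 1.* Setting $(\alpha,\kappa)=(1,0)$ gives the rates of [1, Theorem 9]. The gain in (4) is linear in $\kappa$ and the loss is quadratic. Hence both rates strictly increase whenever both relay constraints in [1] are slack. If $P_V=0$, the labels and lists can be dropped, since ordinary lattice decoding succeeds in step 1.

*Remark 2.* One could instead seek coherence by having the relay decode a separate layer of rate $R_0$ from each user. Take $P_1=P_2=P$ and fresh power $\alpha P$ per user, of which $Q'$ goes to a lattice layer. The layered relay decoder of [13] requires

$$2R_0\le\tfrac12\log\frac{2\alpha P+N_R}{2Q'+N_R},\qquad R-R_0\le\tfrac12\log\left(\tfrac12+\frac{Q'}{N_R}\right).$$

These add to $R+R_0\le\frac12\log(\frac12+\alpha P/N_R)$. Theorem 6 removes the penalty $R_0$.

## V. Converse and the symmetric channel

### A. An outer bound

Let $\mathbf X$ be a random vector of finite energy, independent of the noises, and let $\mathbf G$ be an independent standard Gaussian vector. Define

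$$I_{\mathbf X}(t)=\frac1nI(\mathbf X;\mathbf X+\sqrt t\,\mathbf G),\qquad Q_{\mathbf X}=\frac1n\sum_{i=1}^n\operatorname{mmse}\big(X_i\mid X^{i-1}+Z_R^{i-1}\big).$$

We write $\mathcal H$ for differential entropy.

**Lemma 7.** *Rate requires unpredictability.* If $0<t\le N_R$, then $I_{\mathbf X}(t)\le C(Q_{\mathbf X}/t)$.

*Proof.* Let $\mathbf Y=\mathbf X+\sqrt t\,\mathbf G$. Then

$$\mathcal H(Y_i\mid Y^{i-1})\le\tfrac12\log 2\pi e\big(t+\operatorname{mmse}(X_i\mid Y^{i-1})\big).$$

Raising the noise variance in the conditioning from $t$ to $N_R$ cannot decrease the mmse. Sum over $i$ and apply Jensen's inequality. ∎

**Theorem 8.** *Outer bound.* If $(R_1,R_2)$ is achievable on (3), there are $Q_j\in[0,P_j]$, $\gamma_j\in[0,P_R]$ and $c_j$ with $c_j^2\le(P_j-Q_j)\gamma_j$, for $j=1,2$, such that

$$R_1\le C\left(\frac{Q_1}{t_1}\right),\qquad R_1\le C\left(\frac{h^2P_1+P_R+2hc_1-\gamma_2}{N_2}\right),\tag{7}$$

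and likewise with the indices exchanged. Here $t_1=(1/N_R+h^2/N_2)^{-1}$ and $t_2=(1/N_R+h^2/N_1)^{-1}$. For computing codes, the same holds with $t_1=t_2=N_R$.

*Proof.* Let $n$ now denote the total code length. We may assume $E X_{j,i}=0$, since subtracting a known mean only saves power. Define

$$\Phi_{j,i}=E[X_{R,i}\mid w_j,\mathbf Z_R],\qquad\gamma_j=\frac1n\sum_iE\Phi_{j,i}^2,\qquad c_j=\frac1n\sum_iE[X_{j,i}X_{R,i}],\qquad Q_j=Q_{\mathbf X_j}.$$

These quantities are bounded, and we pass to a subsequence on which they converge.

**Correlation:** The input $X_{R,i}$ is a function of $X_1^{i-1}+X_2^{i-1}+Z_R^{i-1}$, and $\mathbf X_2$ is independent of $(w_1,\mathbf Z_R)$. So $\Phi_{1,i}$ is a function of $X_1^{i-1}+Z_R^{i-1}$ alone. With $\hat X_{1,i}=E[X_{1,i}\mid X_1^{i-1}+Z_R^{i-1}]$, we obtain

$$E[X_{1,i}X_{R,i}]=E[X_{1,i}\Phi_{1,i}]=E[\hat X_{1,i}\Phi_{1,i}].$$

Since $\frac1n\sum_iE\hat X_{1,i}^2\le P_1-Q_1$, Cauchy–Schwarz gives $c_1^2\le(P_1-Q_1)\gamma_1$.

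**First inequality:** From $w_2$, $\mathbf X_1+\mathbf Z_R$ and $h\mathbf X_1+\mathbf Z_2$, one can reconstruct $\mathbf Y_R$, then $\mathbf X_R$, then $\mathbf Y_2$. The two noisy copies of $\mathbf X_1$ are equivalent to a single copy with noise variance $t_1$. Fano's inequality gives

$$R_1\le I_{\mathbf X_1}(t_1)+o(1).\tag{8}$$

For a computing code, $w_2$ and $\mathbf X_1+\mathbf Z_R$ already suffice to decode $T$, and hence $w_1$. So (8) holds with $t_1=N_R$. In both cases Lemma 7 gives the first inequality in (7).

**Second inequality:** Reveal $\mathbf Z_R$ to terminal 2. The messages and $\mathbf Z_R$ determine all inputs and are independent of $\mathbf Z_2$, so

$$nR_1\le I(w_1;\mathbf Y_2\mid w_2,\mathbf Z_R)+o(n)\le\sum_i\mathcal H(Y_{2,i}-\Phi_{2,i})-\mathcal H(\mathbf Z_2)+o(n).$$

We have $E[X_{1,i}\Phi_{2,i}]=0$ and $E[X_{R,i}\Phi_{2,i}]=E\Phi_{2,i}^2$. Therefore

$$\frac1n\sum_iE(Y_{2,i}-\Phi_{2,i})^2\le N_2+h^2P_1+P_R+2hc_1-\gamma_2.$$

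The Gaussian bound on entropy and Jensen's inequality finish the proof. ∎

Thus correlation with terminal 1 has two costs. It requires $X_1$ to be predictable, which lowers $Q_1$. It also uses relay power $\gamma_1$, which does not help terminal 1 decode.

### B. The symmetric channel

Let $P_1=P_2=P$ and $N_1=N_2=N$. Let $C_{\rm all}$ be the supremum of $(R_1+R_2)/2$ over all codes of Section IV-A, and $C_{\rm comp}$ the supremum over computing codes. Put $\epsilon=h^2N_R/N$, the ratio of the direct-link SNR to the terminal–relay SNR, and define

$$S(t)=\max_{\substack{0\le\alpha\le1\\ 0\le\kappa\le\sqrt{P_R/(2P)}}}\ \min\left\{\frac{\alpha P}{t},\ \frac{h^2P+P_R+(2h\kappa\sqrt{\bar\alpha}-\kappa^2)P}{N}\right\}.\tag{9}$$

If $P_R\ge2h^2P$, the best choice $\kappa=h\sqrt{\bar\alpha}$ is always admissible. Equating the two terms then gives

$$S(t)=\min\left\{\frac Pt,\ \frac{P_R+2h^2P}{N+h^2t}\right\}.\tag{10}$$

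**Theorem 9.** *The reflection filter is optimal among computing codes at high SNR.* On the symmetric channel,

$$\tfrac12\log\left(\tfrac12+S(N_R)\right)\le C_{\rm comp}\le\tfrac12\log\big(1+S(N_R)\big)+\delta,\qquad C_{\rm all}\le C\left(S\left(\frac{N_R}{1+\epsilon}\right)\right)+\delta.$$

Here $\delta=0$ if $P_R\ge2h^2P$. For every $P_R>0$, we have $\delta\to0$ as $N,N_R\to0$ with $N_R/N$, $h$, $P$ and $P_R$ fixed. In this limit, $C_{\rm comp}=\frac12\log S(N_R)+o(1)$.

*Proof.* The lower bound is Theorem 6 evaluated at a maximizer of (9).

For the upper bounds, take $t=N_R$ for computing codes and $t=N_R/(1+\epsilon)$ otherwise. Let $R=(R_1+R_2)/2$ and $x=2^{2R}-1$. Let $Q,\gamma,c$ be the averages over $j$ of the quantities in Theorem 8.

By convexity, $x$ is at most the average of $2^{2R_j}-1$. So (7) gives $tx\le Q\le P$, and we may define $\alpha=tx/P\in[0,1]$. The second inequality in (7) and Cauchy–Schwarz give

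$$Nx\le h^2P+P_R+2hc-\gamma,\qquad c\le\sqrt{(P-Q)\gamma}\le\sqrt{\bar\alpha P\gamma}.\tag{11}$$

Suppose $P_R\ge2h^2P$. By (11), $2hc-\gamma\le h^2\bar\alpha P$. Hence $x$ is at most both terms of (9) at this $\alpha$ and $\kappa=h\sqrt{\bar\alpha}$, which proves $x\le S(t)$.

For a weaker relay we must also recover the constraint on $\kappa$. This is done in Appendix B. ∎

**Corollary 10.** *Sum capacity to within 0.1 bit per user.* On the symmetric channel, suppose that

$$P_R\ge2h^2P\qquad\text{and}\qquad \frac12+\frac P{N_R}\ge1+\frac{h^2P+P_R}{N}.$$

The second condition says that the rate of [1] is limited by decoding at the terminals. With $\Gamma=(P_R+2h^2P)/N$,

$$C\left(\frac{\Gamma-\epsilon/2}{1+\epsilon}\right)\le C_{\rm all}\le C\left(\frac{(1+\epsilon)\Gamma}{1+2\epsilon}\right).$$

The gap is less than $0.1$ bit at every SNR. As $\Gamma\to\infty$ with $\epsilon$ fixed, it tends to $C(\epsilon^2/(1+2\epsilon))<0.047$ bit.

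*Proof.* The upper bound follows from Theorem 9 and (10).

Let $A=P/N_R$. The hypotheses read $\Gamma\ge4\epsilon A$ and $(1+\epsilon)A\ge\Gamma+\frac12$, which force $\epsilon<1/3$. Take

$$\alpha=\frac{\Gamma+1/2}{(1+\epsilon)A}\le1,\qquad\kappa=h\sqrt{\bar\alpha}.$$

Both terms of (4) then equal the stated lower bound. The difference between the two bounds is

$$C\left(\frac{\epsilon/2+\Gamma\epsilon^2/(1+2\epsilon)}{1+\epsilon/2+\Gamma}\right)\le C\left(\max\left\{\frac{\epsilon}{2+\epsilon},\frac{\epsilon^2}{1+2\epsilon}\right\}\right)<C(1/7)<0.1.$$

Its limit is $C(\epsilon^2/(1+2\epsilon))<C(1/15)<0.047$. ∎

### C. Comparison with existing rates

Take $h=1$, $P=1000$, $P_R=2000$, $N=20$ and $N_R=1$. The rates below are per user and rounded to three decimals.

| Scheme or bound | Bits per channel use |
|---|---|
| Relay decodes both messages | at most 2.742 |
| Song–Devroye [1] | 3.619 |
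| Independent relay input [12]–[14] | at most 3.619 |
| **Theorem 6** | **3.790** |
| **Upper bound of Corollary 10** | **3.792** |
| Cut-set bound with independent terminal inputs | at least 3.824 |

The first row is $\frac12C(2P/N_R)$, and the third is $C((h^2P+P_R)/N)$. The last evaluates the cut-set bound at Gaussian inputs with $X_R=0.9(X_1+X_2)+V$, where $V$ is independent with variance 380. So the cut-set bound is not tight here, and the sum capacity is determined to within 0.002 bit per user.

The improvement over [1] persists at high SNR and is larger for weaker relays. For $P_R=h^2P/2$, the effective SNR $S(N_R)$ tends to $3/2$ times that of [1] as $N_R\to0$.

## VI. Conclusion

The coherent part of Decode-and-Forward needs no second codebook. It can be implemented by a real-linear filter, and so is available to a relay that knows only a sum. On the symmetric two-way channel, the resulting scheme has the best high-SNR sum rate among computing codes.

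Our bounds do not meet in general for asymmetric channels, and a gap remains for codes whose relay does not compute. Unequal direct gains would require one filter to be all-pass at two different receivers, which our construction does not provide. The converse does not cover adaptive encoders.

## Appendix

### A. Proof of Theorem 5

We construct, by induction on $\ell$, a *level-$\ell$ frame* that carries $B^{\ell-1}$ codewords $\mathbf u$ in $(B+1)^{\ell-1}$ blocks and has these properties:

- Only nodes $1,\dots,\ell$ transmit, and they send linear functions of codewords they already know.
- Node $j$ uses average power at most $\sum_{m=j}^{\ell}P_{jm}$.
- The transmissions add up to $g_\ell F_\ell\mathbf u$, where $F_\ell$ is an isometry.
- Nodes $1,\dots,\ell$ know all the codewords by the end of the frame.

At level 1, the source sends $\sqrt{P_{11}}\,\mathbf u$.

For level $\ell$, split the codewords into $B$ groups $\mathbf u(b)$, and use $B+1$ slots, each as long as a level-$(\ell-1)$ frame. Apply (2) to the vectors $F_{\ell-1}\mathbf u(b)$, with $\cos\theta=g_{\ell-1}/g_\ell$.

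In slot $b\le B$, run the level-$(\ell-1)$ frame on $\mathbf u(b)$, and let every node $j\le\ell$ add $\sqrt{P_{j\ell}}\,\mathbf s(b)$. All these nodes know $\mathbf s(b)$ and subtract its contribution on reception, so the inner frame is undisturbed. Node $\ell$ applies $F_{\ell-1}^T$ and decodes $\mathbf u(b)$ at SNR $g_{\ell-1}^2/N_\ell$. The transmissions add up to

$$g_{\ell-1}F_{\ell-1}\mathbf u(b)+a_\ell\mathbf s(b)=g_\ell\,\mathbf e(b).$$

In slot $B+1$, node $j$ sends $\lambda p_j\mathbf s(B+1)$, where $p_j^2=\sum_{m=j}^\ell P_{jm}$ and $\lambda=g_\ell/\sum_jp_j$. The triangle inequality in $\mathbb R^\ell$ gives $\lambda\le1$.

Each state is centred, is independent of the current group, and has power at most 1 by Lemma 3(b). The power bounds follow. Finally, $F_\ell=F\otimes F_{\ell-1}$ is an isometry, which completes the induction. The destination applies $F_K^T$ to a level-$K$ frame and decodes at SNR $g_K^2/N_{K+1}$. ∎

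### B. Proof of Theorem 9 for a weak relay

We need to show that the relay cannot predict $X_1+X_2$ much better than Theorem 6 allows. The next lemma implies that, for rates within a constant of capacity at high SNR, the sum carries about half a bit more than one input. It uses the entropy power inequality in the form given in [19], and is a noisy analogue of the half-bit sumset bound in [20].

**Lemma 11.** *Information in a sum.* Let $\mathbf X_1,\mathbf X_2$ be independent, each of power at most $P$. Put $J=(I_{\mathbf X_1}+I_{\mathbf X_2})/2$ and $I_\Sigma=I_{\mathbf X_1+\mathbf X_2}$. For every integer $L\ge1$ with $2^Lt\ge P$,

$$I_\Sigma(t)\ge J(t)+\frac{J(t)-1/2}{L}.$$

*Proof.* Apply the entropy power inequality to $\mathbf X_1+\sqrt t\,\mathbf G_1$ and $\mathbf X_2+\sqrt t\,\mathbf G_2$, with independent Gaussian vectors. It gives $I_\Sigma(2t)\ge J(t)$ for every $t$. Next,

$$\Delta(t):=I_\Sigma(t)-J(t)=\frac1{2n}\sum_{j=1}^2I\big(\mathbf X_j;\mathbf X_1+\mathbf X_2+\sqrt t\,\mathbf G\big)$$

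is non-increasing in $t$, by data processing. Hence, for $1\le k\le L$,

$$\Delta(t)\ge\Delta(2^kt)\ge J(2^{k-1}t)-J(2^kt).$$

Sum over $k$, and use $J(2^Lt)\le C(1)=\frac12$. ∎

We continue with the notation of Theorem 9. For each fixed channel we first let $n\to\infty$ along a subsequence. Below, $o(1)$ refers to the high-SNR limit and is uniform over codes.

If $x\le S(t)$ there is nothing to prove. Otherwise $x>\min\{P/t,\,h^2P/N\}$, and since $t/N$ is fixed, $2R\ge\log(P/t)-O(1)$. By (8), $J(t)\ge R$. Lemma 11 with $L=\lceil\log(P/t)\rceil$ then gives

$$I_\Sigma(t)\ge R+\tfrac12-o(1).$$

Applying Lemma 7 to the sum yields

$$Q_{\mathbf X_1+\mathbf X_2}\ge t\big((2-o(1))(1+x)-1\big)\ge2\alpha P-o(1).$$

The relay input $X_{R,i}$ is a function of $Y_R^{i-1}$. Its correlation with $X_{1,i}+X_{2,i}$ therefore equals its correlation with $E[X_{1,i}+X_{2,i}\mid Y_R^{i-1}]$. The sum has power at most $2P$, so Cauchy–Schwarz gives

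$$2c\le\sqrt{P_R\,(2P-Q_{\mathbf X_1+\mathbf X_2})},\qquad\text{and hence}\qquad c\le\sqrt{\bar\alpha PP_R/2}+o(1).\tag{12}$$

Define $\kappa\ge0$ by $\kappa^2P=\min\{\gamma,P_R/2\}$, which is admissible in (9). By (11) and (12), $c\le\kappa\sqrt{\bar\alpha}\,P+o(1)$. Also $\gamma\ge\kappa^2P$. Substituting in (11),

$$Nx\le h^2P+P_R+(2h\kappa\sqrt{\bar\alpha}-\kappa^2)P+o(1).$$

The main term on the right is at least $h^2P$, and $x=\alpha P/t$. Thus $x\le(1+o(1))S(t)$, which gives $R\le C(S(t))+o(1)$. ∎
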